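# Line Segments and the Sharpness of Convergence Bounds for Quasi-Minimal Residual Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known eigenvalue bounds for the QMR and TFQMR algorithms contain three factors: the number $\sqrt{n+1}$, the condition number $\kappa_2(S)$ of a Jordan basis for a Hessenberg matrix $H$, and the value of an approximation problem on a set $G$ containing the spectrum. We study how far these bounds can be improved when $\kappa_2(S)\le K$, the last Lanczos polynomial has simple zeros, and $G$ is a continuum with connected complement and $0\notin G$. For look-ahead steps of bounded length, we prove that the worst-case convergence factor of QMR is strictly smaller than the bound predicts, unless $G$ is a line segment. The gap tends to zero as $K\to\infty$. For both algorithms, $\sqrt{n+1}$ can be replaced by $O(\sqrt{1+\log K})$. On line segments we find the worst-case residual up to constant factors: for QMR for all $n$ and $K$, and for TFQMR for large $n$ and $K\ge n^8$. In particular, the derivative in the TFQMR bound cannot be omitted.

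## §1. Introduction

Large nonsingular non-Hermitian linear systems
$$Ax=b \tag{1}$$
can be treated with short recurrences by the quasi-minimal residual algorithm (QMR) [12] and by its transpose-free relative TFQMR [10]. Both methods expand the residual polynomial in a basis obtained from the Lanczos process, and both minimize the norm of the coefficient vector.

Freund [9] analyzed the two methods through the Hessenberg matrix $H$ of the recurrence coefficients of this basis. Let $J=SHS^{-1}$ be its Jordan form, and let $G$ contain the eigenvalues of $A$. With $\mathcal P_n$ the polynomials of degree at most $n$, set
$$\varepsilon_n(G):=\min_{\psi\in\mathcal P_n:\,\psi(0)=1}\max_G|\psi|,\qquad \varepsilon_n'(G):=\min_{\psi\in\mathcal P_n:\,\psi(0)=1}\max_G\,(|\psi|+|\psi'|). \tag{2}$$
If the last Lanczos polynomial has simple zeros, then [9, Theorems 5 and 6] give, before termination,
$$\frac{\|r_n^{\rm QMR}\|_2}{\|r_0\|_2}\le\kappa_2(S)\sqrt{n+1}\,\varepsilon_n(G),\qquad \frac{\|r_n^{\rm TFQMR}\|_2}{\|r_0\|_2}\le\kappa_2(S)\sqrt{n+1}\,\varepsilon_n'(G). \tag{3}$$
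The first bound goes back to Freund and Nachtigal [12]. Throughout, $G$ *is a compact connected set with more than one point, its complement is connected, and* $0\notin G$. Then $\varepsilon_n(G)^{1/n}$ tends to a limit $\rho\in(0,1)$.

For GMRES and normal matrices, $\varepsilon_n(G)$ is the exact worst case for every $G$ [14,17]. One might therefore expect $\rho$ to be the correct rate in (3). For QMR this is almost never so. Under the hypothesis of (3) and a bound $\kappa_2(S)\le K$, we prove the following.

1. If the look-ahead steps have bounded length, then the worst-case convergence factor of QMR equals $\rho$ if and only if $G$ is a line segment. For every $G$, it tends to $\rho$ as $K\to\infty$ (Theorem 11).
2. In both bounds, $\sqrt{n+1}$ can be replaced by $C\sqrt{1+\log K}$, where $C$ depends only on $G$ (Theorem 1).
3. On a line segment, the worst-case relative QMR residual has the exact order $\sqrt{\min\{n,1+\log K\}}\,\min\{1,K\rho^n\}$ (Theorem 10). For TFQMR the same holds with $Kn\rho^n$ in place of $K\rho^n$, provided $n$ is large and $K\ge n^8$ (Theorem 12).

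No smoothness of $G$ is assumed. We work in exact arithmetic, and we obtain no explicit value for the gap in the first result.

The first result is an asymptotic relative of the Faber–Manteuffel theorem [7], in which exact three-term recurrences force the eigenvalues onto a line. Here the eigenvalues may fill $G$, and a line is forced by the rate of convergence. The result rests on a decay estimate for the first column of the inverse of a banded matrix. Polynomial approximation gives decay at the rate $\rho$; see Demko, Moss and Smith [4], Benzi and Razouk [2], and, for complex Jacobi matrices, Beckermann [1]. We show that this rate can be improved for tridiagonal matrices with $\kappa_2(S)\le K$ whenever $G$ is not a segment. Duintjer Tebbens and Meurant [6] constructed systems with prescribed eigenvalues and prescribed quasi-residual norms. Our examples use the same freedom in the choice of the basis vectors, but they must also control $\kappa_2(S)$. We know of no earlier matching lower bounds for (3).

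In §2 we collect what is needed about quasi-kernel polynomials, and in §3 we estimate their norms from above and below. The decay estimate is proved in §4. The results are applied to QMR in §5 and to TFQMR in §6.

Matrix indices start at $0$, and $e_j$ is the $j$th unit vector. We write $\lambda(M)$ for the spectrum of $M$, $\|M\|_F$ for its Frobenius norm, and $\|f\|_G:=\max_G|f|$. The letters $c$ and $C$ denote positive constants whose values may change, and $x\asymp y$ means $cy\le x\le Cy$. The unit circle is $\mathbf T$, and $\int_{\mathbf T}$ without a differential denotes the mean value over $\mathbf T$.

## §2. Quasi-Kernel Polynomials

Let $\|\cdot\|$ be a seminorm on the polynomials. Let $\varphi_0=1,\varphi_1,\dots,\varphi_m$ be polynomials with $\deg\varphi_j=j$, and with $\|\varphi_j\|\le1$ for $j<m$. We denote by $H$ the $m\times m$ matrix of multiplication by $\lambda$ modulo $\varphi_m$ in this basis. It is an unreduced upper Hessenberg matrix whose eigenvalues are the zeros of $\varphi_m$. For all polynomials $p$ and all $j<m$,
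$$p\,\varphi_j\equiv\sum_{i<m}p(H)_{ij}\,\varphi_i\pmod{\varphi_m},\qquad \varphi_j(H)e_0=e_j. \tag{4}$$
Conversely, every unreduced upper Hessenberg matrix defines polynomials $\varphi_j$ with (4).

For $n<m$, the $n$th *quasi-kernel polynomial* $\psi_n$ of [9] minimizes $\|\psi(H)e_0\|_2$ over all $\psi\in\mathcal P_n$ with $\psi(0)=1$. Let $\vartheta_n$ be the minimum, and put $a_j:=|\varphi_j(0)|$. The Cauchy–Schwarz inequality gives
$$\vartheta_n=\Big(\sum_{j\le n}a_j^2\Big)^{-1/2},\qquad \psi_n=\vartheta_n^2\sum_{j\le n}\overline{\varphi_j(0)}\,\varphi_j. \tag{5}$$
Consequently,
$$\|\psi_n\|\le\sigma_n:=\vartheta_n^2\sum_{j\le n}a_j,\qquad \vartheta_n\le\sigma_n\le\sqrt{n+1}\,\vartheta_n. \tag{6}$$

We also use some classical facts from complex approximation [13,20]. Let $\Psi(w)=\operatorname{cap}(G)\,w+O(1)$ map $|w|>1$ conformally onto $\Omega:=\mathbf C\setminus G$. Define $g(\Psi(w)):=\log|w|$ and $\Gamma_t:=\{z\mid g(z)=t\}$. Then $\rho=e^{-g(0)}$, and
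$$\varepsilon_n(G)^{1/n}\to\rho,\qquad \varepsilon'_n(G)^{1/n}\to\rho,\qquad \operatorname{dist}(\Gamma_t,G)\ge ct^2. \tag{7}$$
The second limit follows from the first by the Bernstein–Walsh inequality and Cauchy's estimate. The Faber polynomials $F_j\in\mathcal P_j$ are generated by
$$f_w(\lambda):=\frac{w\Psi'(w)}{\Psi(w)-\lambda}=\sum_{j\ge0}F_j(\lambda)\,w^{-j},\qquad |w|>1,\ \lambda\in G. \tag{8}$$

## §3. Upper and Lower Bounds for the Norms

The last inequality in (6) is sharp only if $\vartheta_j$ nearly stagnates for a long time. A restart argument limits the length of such a phase.

**Theorem 1.** *Let $J=SHS^{-1}$ be the Jordan form of $H$, and let $\varepsilon_n$ be the minimum of $\|\psi(J)\|_2$ over all $\psi\in\mathcal P_n$ with $\psi(0)=1$. If $\ell\ge1$ satisfies $\kappa_2(S)\varepsilon_\ell\le1/2$, then for all $n<m$,*
$$\|\psi_n\|\le\min\{\sqrt{n+1},\,2\sqrt\ell\}\,\min\{1,\kappa_2(S)\varepsilon_n\}. \tag{9}$$
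*If $\lambda(H)\subset G$, all Jordan blocks have order at most two, and $\kappa_2(S)\le K$, then one can take $\ell\le C(1+\log K)$, with $C$ depending only on $G$.*

**Proof:** Clearly $\vartheta_n\le\min\{1,\kappa_2(S)\varepsilon_n\}$. Choose $\psi\in\mathcal P_\ell$ with $\psi(0)=1$ and $\|\psi(H)\|_2\le1/2$. The product $\psi\psi_j$ shows that $\vartheta_{j+\ell}\le\vartheta_j/2$ whenever $j+\ell<m$. Split the indices $n,n-1,\dots,0$ into consecutive groups of at most $\ell$. The Cauchy–Schwarz inequality in each group gives
$$\sum_{j\le n}a_j\le\sqrt\ell\sum_{0\le i\le n/\ell}\frac1{\vartheta_{n-i\ell}}\le\frac{2\sqrt\ell}{\vartheta_n}.$$
Together with (6), this proves (9). The last assertion follows from $\varepsilon_\ell\le\varepsilon'_\ell(G)$ and (7). ■

For lower bounds, we first observe that $\sigma_n$ can be approached by the residual norm of a linear system.

**Lemma 2.** *Let $\varphi_0=1,\dots,\varphi_{m-1}$ have degrees $0,\dots,m-1$, and let $n<m$. Let $\chi$ be a polynomial of degree $m$, and let $L$ be a linear functional that vanishes on all multiples of $\chi$. Then there are an $m\times m$ matrix $A$, whose eigenvalues are the zeros of $\chi$, and vectors $r_0,\tilde r_0$ with the following properties. The vectors $\varphi_j(A)r_0$ form a basis of unit vectors, $\tilde r_0^Tp(A)r_0=L(p)$ for all $p$, and $\|\psi_n(A)r_0\|_2$ is as close to $\sigma_n$ as we please.*

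**Proof:** Take any basis $v_0,\dots,v_{m-1}$ of unit vectors, and identify the polynomials modulo $\chi$ with $\mathbf C^m$ by $\varphi_j\mapsto v_j$. Let $A$ represent multiplication by $\lambda$, let $r_0=v_0$, and let $\tilde r_0^T$ represent $L$. We may choose each $v_j$ so that $\overline{\varphi_j(0)}\,v_j$ is arbitrarily close to $a_je_0$. The claim then follows from (5). ■

Next we show how to scale a basis so that $\sigma_n$ becomes large.

**Lemma 3.** *Let $n\ge1$, $m\in\{n+1,n+2\}$, $\omega_0=1$, and $\omega_j\asymp\rho^{-j}$. Assume either that $q=0$ and $Y\ge1$, or that $q=4$, $Y\ge m^8$ and $n$ is sufficiently large. Then there are numbers $d_j$ with $d_0=1$ and*
$$(j+1)^q\le d_j\le Y(m-j)^{-q},\qquad 0\le j<m, \tag{10}$$
*such that the choice $a_j=\omega_j/d_j$ gives*
$$\sigma_n\ge c\sqrt{\min\{n,1+\log Y\}}\,\min\{1,Y\rho^n\}.$$
*The constant $c$ and the threshold for $n$ depend only on $\rho$ and on the constants in $\omega_j\asymp\rho^{-j}$.*

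**Proof:** Let $k\le n$ be the largest integer with $\rho^{-k}\le Y$, and put $a:=\max\{1,\rho^{-n}/Y\}$. Then
$$a\le\rho^{k-n}\le a/\rho,\qquad k+1\asymp\min\{n,1+\log Y\}.$$
The intervals (10) are not empty. For $j\ge1$, choose $d_j$ in (10) so that $a_j$ is as close as possible to $a/\sqrt{k+1}$. We use $a_j\le\omega_j$ for $j\le n-k$, and
$$a_j\le \frac a{\sqrt{k+1}}+\frac{\omega_j(m-j)^q}{Y}$$
for $j>n-k$. Summation of the geometric series gives $\sum_{j\le n}a_j^2\le Ca^2$.

On the other hand, $a_j\ge\min\{a/\sqrt{k+1},\,\omega_j(j+1)^{-q}\}$. Hence $a_j\ge ca/\sqrt{k+1}$ whenever $\rho^{\,n-k-j}\ge(n+1)^q$. For $q=0$, this holds for $k+1$ indices $j\le n$. For $q=4$ and large $n$, it holds for at least $(k+1)/3$ of them, because $Y\ge(n+1)^8$. Thus $\sum_{j\le n}a_j\ge ca\sqrt{k+1}$, and $\sigma_n\ge c\sqrt{k+1}/a$. ■

## §4. A Decay Estimate for Banded Hessenberg Matrices

Fix $K\ge1$ and an integer $\nu\ge0$. Let $\mathcal H$ be the class of unreduced upper Hessenberg matrices $H$, of any order $m$, such that $H=S^{-1}\Lambda S$ with $\Lambda$ diagonal, $\lambda(H)\subset G$, $\kappa_2(S)\le K$, and
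$$p(H)_{ij}=0\quad\text{for all polynomials $p$ and all } j-i>\deg p+\nu. \tag{11}$$
Tridiagonal matrices satisfy (11) with $\nu=0$. In this section, constants may depend on $G$, $K$ and $\nu$.

Put $R(z):=(zI-H)^{-1}$, so that $\|R(z)\|_2\le K/\operatorname{dist}(z,G)$ in $\Omega$. At infinity,
$$R_{k0}(z)=H_{10}H_{21}\cdots H_{k,k-1}\,z^{-k-1}+O(z^{-k-2}). \tag{12}$$
The maximum principle therefore gives
$$|R_{k0}(z)|\le C_t\,e^{-(k+1)(g(z)-t)}\qquad\text{for } g(z)\ge t>0. \tag{13}$$

For $n<m$, consider the row vector $y(z):=[\varphi_0(z),\dots,\varphi_n(z),0,\dots,0]$. By (4) and (11), the vector $y(z)(zI-H)$ is supported in the positions $n,\dots,n+\nu+1$. Its product with $R(z)e_0$ equals $1$. Hence
$$1\le C\,\|y(z)\|_2\max_{n\le k\le n+\nu+1}|R_{k0}(z)|,\qquad z\in(G\cup\{0\})\setminus\lambda(H), \tag{14}$$
where only indices $k<m$ are included.

**Theorem 4.** *If $G$ is not a line segment, then there are $C$ and $\rho'<\rho$ such that*
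$$|(H^{-1})_{n0}|\le C\rho'^{\,n}\qquad\text{and}\qquad\vartheta_n\le C\rho'^{\,n}$$
*for all $H\in\mathcal H$ and all $n<m$.*

Since $\|y(0)\|_2=1/\vartheta_n$, the second estimate follows from the first by (14). For the rest of this section we assume that the first estimate fails, and we deduce that $G$ is a segment. Thus there are a sequence of indices $n\to\infty$ and matrices $H\in\mathcal H$, depending on $n$, with
$$|R_{n0}(0)|\ge\rho^ne^{-o(n)}. \tag{15}$$
After scaling, $\operatorname{cap}(G)=1$.

**Lemma 5.** *Along this sequence, $\max_{j\le n}\|\varphi_j\|_G\le e^{o(n)}$ and $|H_{10}\cdots H_{n,n-1}|\ge e^{-o(n)}$.*

**Proof:** The function $u_n:=\frac1n\big(\log|R_{n0}|+(n+1)g\big)$ is subharmonic in $\Omega\cup\{\infty\}$. By (13), $u_n\le o(1)$ uniformly on each set $\{g\ge t\}$, and by (15), $u_n(0)\ge-o(1)$. Fix $0<t<g(0)$. The Poisson kernel of $|w|>e^t$ at $\Psi^{-1}(0)$ lies between two positive constants. Hence
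$$\int_{\mathbf T}|u_n(\Psi(e^tw))|\to0. \tag{16}$$

For $j\le n$, the vector $R(z)e_j-\varphi_j(z)R(z)e_0$ has the form $p(H)e_0$ with $\deg p<n$. Its $n$th entry vanishes, so $R_{nj}=\varphi_jR_{n0}$. It follows that
$$\tfrac1n\log|\varphi_j|\le t+|u_n|+o(1)\quad\text{on }\Gamma_t.$$
The curve $\Gamma_t$ is analytic. Its interior harmonic measures at the points of $G$ are therefore bounded by a fixed multiple of arc length. With (16) we obtain $\frac1n\log\|\varphi_j\|_G\le t+o(1)$, uniformly in $j\le n$. Since $t$ is arbitrarily small, the first claim follows.

The polynomial $H_{10}\cdots H_{n,n-1}\varphi_n$ is monic, so its maximum on $G$ is at least $\operatorname{cap}(G)^n=1$. This gives the second claim. ■

The next proof combines Schur's inequality with the imaginary gauge transformation familiar from [15].

**Lemma 6.** *The set $G$ has area zero.*

**Proof:** Let $H\in\mathcal H$, $0<k<m$, $0<t\le1$ and $|\zeta|=1$. Put $X:=\operatorname{diag}(\min\{j,k\})_{j}$ and
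$$\tilde H:=e^{tX}He^{-tX}+\zeta e_0e_k^T.$$
Then $\det(zI-\tilde H)=\det(zI-H)\,(1-\zeta e^{tk}R_{k0}(z))$. Let $\lambda_j$ and $\tilde\lambda_j$ be the eigenvalues of $H$ and $\tilde H$. For $|\lambda|\le r$, the area integral of $\frac2\pi\log|z-\lambda|$ over $|z|\le r$ equals $|\lambda|^2$ plus a constant that depends only on $r$. For large $r$, we thus have
$$\frac2\pi\iint_{|z|\le r}\log|1-\zeta e^{tk}R_{k0}(z)|=\sum_j|\tilde\lambda_j|^2-\sum_j|\lambda_j|^2. \tag{17}$$

Put $E:=\tilde H-H$ and $H^\sharp:=S^{-1}\bar\Lambda S$. By Schur's inequality for $\Lambda+SES^{-1}$, the right-hand side of (17) is at most
$$2\operatorname{Re}\operatorname{tr}(H^\sharp E)+K^2\|E\|_F^2.$$
Now $E=t(XH-HX)+E'+\zeta e_0e_k^T$. Since $H$ is banded and bounded, $XH-HX$ and $E'$ have $O(k)$ nonzero entries, of size $O(1)$ and $O(t^2)$, respectively. Moreover, $\|H^\sharp\|_2\le C$, and $\operatorname{tr}(H^\sharp(XH-HX))=0$ because $H^\sharp$ commutes with $H$. Hence (17) is at most $C(t^2k+1)$. Averaging over $\zeta$ with Jensen's formula yields
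$$\iint_G\log^+\big(e^{tk}|R_{k0}(z)|\big)\le C(t^2k+1). \tag{18}$$

By (14) and Lemma 5, there is a $k\in[n,n+\nu+1]$ such that $|R_{k0}|\ge e^{-o(n)}$ on a subset of $G$ of area at least $\operatorname{area}(G)/(\nu+2)$. Divide (18) by $n$ and let $n\to\infty$. We obtain $\operatorname{area}(G)\le Ct$ for every $t\in(0,1]$. ■

We now pass to a shift-invariant limit, as is customary for Hermitian Jacobi matrices (see, e.g., [16]). Let $\mathcal X$ be the set of operators $H$ on $\ell^2(\mathbf Z)$ that satisfy (11), vanish below the first subdiagonal, and obey $\|p(H)\|_2\le K\|p\|_G$ for all polynomials $p$. Under entrywise convergence, $\mathcal X$ is compact and metrizable, and it is invariant under shifts along the diagonal.

We embed each matrix of our sequence in $\mathcal X$ by filling the rest of the diagonal with a fixed point of $G$. Consider the uniform distribution on its first $n$ shifts. A subsequence of these distributions converges weakly to a shift-invariant probability measure on $\mathcal X$, whose expectation we denote by $\mathbf E$. The function $\log|H_{10}|$ is upper semicontinuous and bounded above, so Lemma 5 gives $\mathbf E\log|H_{10}|\ge0$.

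By Lemma 6, $G$ has no interior. By Lavrentiev's theorem [13], the polynomials are then dense in $C(G)$. For $H\in\mathcal X$, we thus have a homomorphism $f\mapsto f(H)$ on $C(G)$ of norm at most $K$. The relations (12) and (13) remain valid. Recall $f_w$ from (8). The function $w^kf_w(H)_{k0}$ is analytic for $|w|>1$ and has the value $H_{10}\cdots H_{k,k-1}$ at infinity. Therefore
$$\mathbf E\int_{\mathbf T}\log|f_{e^tw}(H)_{k0}|\ge-kt,\qquad k\ge0,\ t>0. \tag{19}$$

**Lemma 7.** *The derivative $\Psi'$ is bounded.*

**Proof:** We use the argument of Combes and Thomas [3]. Let $X$ be diagonal with entries $\min\{\max\{j,0\},k\}$. For $0\le\eta\le1$ and $H\in\mathcal X$, we have $\|e^{\eta X}He^{-\eta X}-H\|_2\le C\eta$. Put $\eta(z):=c\min\{1,\operatorname{dist}(z,G)\}$ with $c$ small. A Neumann series then gives
$$|R_{k0}(z)|\le\frac{2K}{\operatorname{dist}(z,G)}\,e^{-\eta(z)k}.$$

Suppose that $\eta(z_0)>g(z_0)=:t$ for some $z_0\in\Omega$. As $k\to\infty$, we then have $\frac1k\log|R_{k0}|\le-t-\epsilon+o(1)$ on an arc of $\Gamma_t$, for some $\epsilon>0$. By (13), we have $\frac1k\log|R_{k0}|\le-t+o(1)$ on all of $\Gamma_t$. Both estimates are uniform in $H$, and they contradict (19).

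Hence $\operatorname{dist}(\Psi(w),G)\le C(|w|-1)$ near $\mathbf T$. By Koebe's theorem, $(|w|-1)|\Psi'(w)|\le4\operatorname{dist}(\Psi(w),G)$, and the claim follows. ■

Thus $\Psi$ extends to a Lipschitz map of $|w|\ge1$, and $\Psi(\mathbf T)=G$. We use standard boundary properties of such maps [20]. At almost every $w\in\mathbf T$, the derivative has a nonzero nontangential limit $\Psi'(w)$. We call these points *regular* and put $\mathbf n(w):=w\Psi'(w)/|\Psi'(w)|$. The change of variables formula reads
$$\int_{\mathbf T}h(w)\,|\Psi'(w)|\,|dw|=\int_G\ \sum_{\Psi(w)=\lambda}h(w)\ |d\lambda|, \tag{20}$$
where $|d\lambda|$ is one-dimensional Hausdorff measure. It shows that images and preimages of null sets are null sets. In particular, almost every $\lambda\in G$ has only regular preimages.

At a regular point $w$, the map $\Psi$ preserves angles. The image of any small half-neighborhood of $w$ therefore contains truncated sectors with vertex $\Psi(w)$, axis $\mathbf n(w)$, and any opening less than $\pi$. Since $\Psi$ is injective in $|w|>1$, no point has more than two regular preimages.

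By Cauchy's theorem, $\int_{\mathbf T}p(\Psi(w))\,w\Psi'(w)=0$ for all polynomials $p$, and hence for all $p\in C(G)$. By (20), this means that $\sum_{\Psi(w)=\lambda}\mathbf n(w)=0$ almost everywhere. Consequently, almost every $\lambda_0\in G$ has exactly two preimages $w$ and $w^*$, and
$$\mathbf n(w^*)=-\mathbf n(w),\qquad \operatorname{Re}\frac{\lambda-\lambda_0}{\mathbf n(w)}=o(|\lambda-\lambda_0|)\quad\text{as }\lambda\to\lambda_0\text{ in }G. \tag{21}$$
The second relation holds because both sectors lie in $\Omega$. The involution $w\mapsto w^*$ is defined almost everywhere, is measurable, and preserves null sets.

Our next goal is the identity $|\Psi'(w)|=|\Psi'(w^*)|$, a form of Stahl's symmetry property [21]. The idea is as follows. Complex conjugation moves the pole of $f_w$ to the other side of $G$, while taking adjoints exchanges the upper and lower triangles of a matrix. The resolvent must therefore decay equally fast on the two sides of $G$.

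To make this precise, let $\mathcal M$ be the von Neumann algebra of bounded measurable maps $H\mapsto Y(H)$, from $\mathcal X$ to the operators on $\ell^2(\mathbf Z)$, that commute with the shift. It contains every $f(H)$ and carries the trace $\tau(Y):=\mathbf E\,Y_{00}$. The norm
$$\|Y\|_\tau:=\tau(Y^*Y)^{1/2}=\Big(\sum_j\mathbf E|Y_{j0}|^2\Big)^{1/2}$$
satisfies $\|Y^*\|_\tau=\|Y\|_\tau$ and $\|ZYZ'\|_\tau\le\|Z\|_2\|Y\|_\tau\|Z'\|_2$. Let $\Pi_k^+$ keep the entries $Y_{ij}$ with $i-j\ge k$, and let $\Pi_k^-$ keep those with $j-i\ge k$. Both are orthogonal projections in the completion of $\mathcal M$ under $\|\cdot\|_\tau$.

**Lemma 8.** *There are a finite measure $\mu$ on $G$ and integers $l_1<l_2<\cdots$ such that, for all $f\in C(G)$ and all $i$ and $k$,*
$$\|f(H)\|_\tau\le\|f\|_{L^2(\mu)},\qquad \|\Pi_k^+\bar f(H)\|_\tau\le K^4\,\|\Pi^-_{k-2l_i}f(H)\|_\tau+2^{-i}\|f\|_{L^2(\mu)}.$$

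**Proof:** We begin with Dixmier's averaging argument [5]. The unimodular functions $f\in C(G)$ form an abelian group that spans $C(G)$. By the Markov–Kakutani theorem, the ultraweakly closed convex hull of the corresponding operators $f(H)^*f(H)$ contains a common fixed point $B$ of the maps $B\mapsto f(H)^*Bf(H)$. Thus $K^{-2}I\le B\le K^2I$, and by linearity,
$$\bar f(H)^*=Bf(H)B^{-1},\qquad f\in C(G). \tag{22}$$

Hence $N(f):=B^{1/2}f(H)B^{-1/2}$ is a $*$-homomorphism. For $Z\in\mathcal M$, the functional $f\mapsto\tau(ZN(f)Z^*)$ is a positive measure of mass $\|Z\|_\tau^2$, and its value at $|f|^2$ is $\|ZN(f)\|_\tau^2$. Apply this to $ZB^{-1/2}$ and to $(B^{1/2}Z)^*$. We obtain a measure $\mu_Z$ of mass at most $2K^4\|Z\|_\tau^2$ with
$$\|Zf(H)\|_\tau^2+\|f(H)Z\|_\tau^2\le\int|f|^2\,d\mu_Z. \tag{23}$$

Let $B_l$ and $B_l'$ arise from $B$ and $B^{-1}$ by multiplying the $(i,j)$ entry by $\max\{0,1-|i-j|/l\}$. These Fejér means have operator norm at most $K^2$, and they converge to $B$ and $B^{-1}$ in $\|\cdot\|_\tau$. By (23),
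$$\|Bf(H)B^{-1}-B_lf(H)B_l'\|_\tau\le\|f\|_{L^2(\mu_l)},$$
with measures $\mu_l$ whose masses tend to zero. Since $B_l$ and $B_l'$ have bandwidth less than $l$,
$$\|\Pi_k^-(B_lf(H)B_l')\|_\tau\le K^4\|\Pi^-_{k-2l}f(H)\|_\tau.$$
By (22), $\|\Pi_k^+\bar f(H)\|_\tau=\|\Pi_k^-(Bf(H)B^{-1})\|_\tau$. It remains to choose $l_i$ with $\mu_{l_i}(G)\le8^{-i}$ and to set $\mu:=\mu_I+\sum_i4^i\mu_{l_i}$. ■

**Lemma 9.** *For almost every $w\in\mathbf T$, we have $|\Psi'(w)|=|\Psi'(w^*)|$.*

**Proof:** Put $\gamma(w):=|\Psi'(w)|/|\Psi'(w^*)|$, so that $\gamma(w^*)=1/\gamma(w)$. If the lemma is false, then for some $\epsilon>0$ the set $U:=\{w\mid 1+\epsilon\le\gamma(w)\le1/\epsilon\}$ has positive normalized measure $|U|$.

*Step 1: reflection.* A finite measure has finite upper one-dimensional density outside a set of Hausdorff length zero [18, Chapter 6]. For almost every $w$, the point $\lambda_0=\Psi(w)$ therefore satisfies (21) and
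$$\mu\{\lambda:|\lambda-\lambda_0|\le r\}\le C_wr\quad\text{for all } r>0.$$
Fix such a $w$. Write $p=|\Psi'(w)|$, $\gamma=\gamma(w)$ and $\lambda=\lambda_0+\mathbf n(w)\xi$. As $t\to0$,
$$f_{e^tw}(\lambda)=\frac{p+o(1)}{pt-\xi+o(t)},\qquad \gamma f_{e^{\gamma t}w^*}(\lambda)=\frac{p+o(1)}{pt+\xi+o(t)}.$$
By (21), $\bar\xi=-\xi+o(|\xi|)$ on $G$. Hence both functions are $O(1/(t+|\xi|))$ on $G$. Moreover, for each fixed $M$, the first differs from the conjugate of the second by $o(1/t)$ on $|\xi|\le Mt$. The growth bound for $\mu$ shows that $t\int(t+|\xi|)^{-2}d\mu$ is bounded, and that the part with $|\xi|>Mt$ is $O(1/M)$. Consequently,
$$t\,\|f_{e^{\gamma t}w^*}\|^2_{L^2(\mu)}=O(1),\qquad t\,\big\|f_{e^tw}-\gamma\overline{f_{e^{\gamma t}w^*}}\big\|^2_{L^2(\mu)}\to0. \tag{24}$$

*Step 2: choice of scales.* We use an area estimate for Faber polynomials in the manner of Pommerenke [19]. Put $y_j:=\|F_j\|^2_{L^2(\mu)}$. By (8), Parseval's identity and (7), for $0<\delta\le1/2$,
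$$\int_\delta^1\sum_jy_je^{-2jt}\,dt=\frac1{2\pi}\int_G\Big(\iint_{\delta<g(z)<1}\frac{1}{|z-\lambda|^2}\Big)d\mu(\lambda)\le C\log\frac1\delta.$$
Hence there is a sequence $\delta\to0$ along which
$$\delta\sum_jy_je^{-2j\delta}\le C. \tag{25}$$
From now on, $\delta$ belongs to this sequence. Fix a large number $x$, and put $t:=x\delta$ and $k:=\lceil1/\delta\rceil$. Take $l=l_i$ from Lemma 8, where $i\to\infty$ so slowly that $l\delta\to0$. For $w\in\mathbf T$, define
$$\alpha(w):=\delta\,\|\Pi_k^+f_{e^tw}(H)\|_\tau^2,\qquad \beta(w):=\delta\sup_{t'\ge(1+\epsilon)t}\|\Pi^-_{k-2l}f_{e^{t'}w}(H)\|_\tau^2.$$
The estimates below hold when $\delta$ is sufficiently small in terms of $x$. Their constants do not depend on $x$.

We have $\Pi_k^+F_j(H)=0$ for $j<k$. By (11), we also have $\Pi^-_{k-2l}F_j(H)=0$ for $j<k-2l-\nu$. Parseval's identity, Lemma 8 and (25) now give
$$\int_{\mathbf T}\alpha\le\delta\sum_{j\ge k}y_je^{-2jt}\le Ce^{-2x},\qquad \int_{\mathbf T}\beta\le C\delta\sum_{j\ge k-2l-\nu}y_je^{-2j(1+\epsilon)t}\le Ce^{-2(1+\epsilon)x}. \tag{26}$$
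For $\beta$, we have also used the Hardy–Littlewood maximal theorem. It applies because the norm of an analytic function with values in a Hilbert space is subharmonic.

For a lower bound, let $k':=\lceil1/t\rceil$. Since $\delta\ge1/(xk')$,
$$\alpha(w)\ge\frac1x\cdot\frac1{k'}\sum_{j=k}^{k+k'-1}\mathbf E\,|f_{e^tw}(H)_{j0}|^2.$$
The concavity of the logarithm and (19) yield
$$\int_{\mathbf T}\log(e^{2x}\alpha)\ge2x-\log x-2(k+k'-1)t\ge-\log x-4. \tag{27}$$

*Step 3: the contradiction.* Apply Lemma 8 to $f=f_{e^{\gamma t}w^*}$, and use (24). For almost every $w\in U$, we obtain
$$\sqrt{\alpha(w)}\le\epsilon^{-1}K^4\sqrt{\beta(w^*)}+o(1)\qquad\text{as }\delta\to0. \tag{28}$$
By (26), $\beta\le e^{-(2+\epsilon)x}$ outside a set of measure at most $Ce^{-\epsilon x}$. The image of arc length under $w\mapsto w^*$ is absolutely continuous. For large $x$, the inequality $\beta(w^*)\le e^{-(2+\epsilon)x}$ therefore fails only on a set of measure at most $|U|/4$.

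The error term in (28) tends to zero in measure. For small $\delta$, it follows that $e^{2x}\alpha\le Ce^{-\epsilon x}$ on a set of measure at least $|U|/2$. On the remaining set we use $\log u\le u$ and (26). This gives
$$\int_{\mathbf T}\log(e^{2x}\alpha)\le C-\epsilon|U|x/2,$$
which contradicts (27) for large $x$. ■

**Proof of Theorem 4:** By Lemma 9 and (21), the function $Q(w):=(w\Psi'(w))^2$ satisfies $Q(w)=Q(w^*)$ almost everywhere. By (20), the contributions of $w$ and $w^*$ cancel in
$$\oint_{\mathbf T}\frac{Q(w)\Psi'(w)}{\Psi(w)-z}\,dw,\qquad z\in\Omega,$$
so this integral vanishes. Lemma 7 allows us to apply Cauchy's formula up to $\mathbf T$. It shows that $Q\circ\Psi^{-1}$ coincides with its polynomial part at infinity. Thus
$$(w\Psi')^2=(\Psi-z_0)^2+\text{const}$$
for some $z_0\in\mathbf C$. Differentiation gives $w(w\Psi')'=\Psi-z_0$. Comparing Laurent coefficients, we find $\Psi(w)=w+z_0+z_1/w$ for some $z_1\in\mathbf C$. Hence $G$ is a filled ellipse or a line segment, and Lemma 6 excludes the ellipse. ■

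## §5. Sharpness Results for the QMR Algorithm

We return to (1), with $\|p\|:=\|p(A)r_0\|_2/\|r_0\|_2$. For a left starting vector $\tilde r_0$, put $L(p):=\tilde r_0^Tp(A)r_0$. The look-ahead Lanczos process [11] generates polynomials $\phi_0,\dots,\phi_{J_{\rm L}}$, grouped into consecutive blocks. We have $L(\phi_i\phi_j)=0$ for indices in different blocks. The matrix $[L(\phi_i\phi_j)]$ of each block, except possibly the last, is nonsingular. The process stops when $\phi_{J_{\rm L}}(A)r_0=0$ or $\phi_{J_{\rm L}}(A^T)\tilde r_0=0$. In either case, $L$ vanishes on the multiples of $\phi_{J_{\rm L}}$, and the zeros of $\phi_{J_{\rm L}}$ are eigenvalues of $A$.

QMR is the case $m=J_{\rm L}$ of §2, with $\varphi_j=\phi_j/\|\phi_j\|$ for $j<m$ and $\varphi_m=\phi_m$. Its residuals are $r_n^{\rm QMR}=\psi_n(A)r_0$; see [9, §5].

If all blocks have length at most $s$, then (11) holds with $\nu=2s-2$. Indeed, let $j-i>\deg p+2s-2$. Then $i$ does not lie in the last block. For each $k$ in the block of $i$, the degree of $p\varphi_k$ is smaller than the first index of the block of $j$, so $L(\varphi_k\,p\,\varphi_j)=0$. By (4) and the nonsingularity of the block of $i$, this gives $p(H)_{ij}=0$.

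Let $W_n(G,K,s)$ be the supremum of $\|r_n^{\rm QMR}\|_2/\|r_0\|_2$ over all systems and starting vectors such that

- $\lambda(A)\subset G$ and $J_{\rm L}>n$,
- all blocks have length at most $s$, and
- $H$ is diagonalized by a matrix $S$ with $\kappa_2(S)\le K$.

The supremum of the empty set is $0$. The case $s=1$ is QMR without look-ahead.

Suppose that $H$ is tridiagonal of order $m>n$, has nonzero sub- and superdiagonal entries, has its eigenvalues in $G$, and satisfies $\kappa_2(S)\le K$. Its polynomials $\varphi_j$ are orthogonal for $L(p):=p(H)_{00}$, and $L(\varphi_j^2)\ne0$ for $j<m$. Lemma 2 with $\chi=\varphi_m$ therefore shows that
$$W_n(G,K,s)\ge\sigma_n\ge\vartheta_n. \tag{29}$$

When $G$ is a segment, we write $\lambda=z_0+z_1x$ with $G$ corresponding to $-1\le x\le1$. We regard the Chebyshev polynomials $T_j(x)$ and $U_j(x)$ as polynomials in $\lambda$. The point $\lambda=0$ corresponds to $x=(v+v^{-1})/2$ with $|v|=1/\rho$. At this point, $|T_j|\asymp|U_j|\asymp\rho^{-j}$.

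**Theorem 10.** *Let $G$ be a line segment. Then, for all $n,K,s\ge1$,*
$$W_n(G,K,s)\asymp\sqrt{\min\{n,1+\log K\}}\ \min\{1,K\rho^n\},$$
*with constants depending only on $G$.*

**Proof:** The upper bound follows from Theorem 1, since $T_n$ gives $\varepsilon_n(G)\le C\rho^n$.

For the lower bound, take $m=n+1$, $\varphi_m=U_m$, and $\varphi_j=U_j/d_j$ for $j<m$. Here the $d_j\in[1,K]$ are supplied by Lemma 3 with $q=0$ and $Y=K$. Then $H=D(z_0I+z_1T)D^{-1}$, where $D=\operatorname{diag}(d_j)$ and $T$ is the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Thus $\lambda(H)\subset G$, and $H$ is diagonalized with $\kappa_2(S)\le\kappa_2(D)\le K$. Now apply (29). ■

We can now state the main result. It concerns the worst-case convergence factor
$$\rho(G,K,s):=\limsup_{n\to\infty}W_n(G,K,s)^{1/n},$$
which by (3) is at most $\rho$.

**Theorem 11.** *Let $G$ be a compact connected set with more than one point and with connected complement, and let $0\notin G$. Let $s\ge1$.*

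(a) *If $G$ is a line segment, then $\rho(G,K,s)=\rho$ for every $K\ge1$.*

(b) *If $G$ is not a line segment, then $\rho(G,K,s)<\rho$ for every $K\ge1$.*

(c) *In all cases, $\rho(G,K,s)\to\rho$ as $K\to\infty$.*

**Proof:** Part (a) follows from Theorem 10. Part (b) follows from (6) and Theorem 4 with $\nu=2s-2$.

For (c), we use a Newton basis whose nodes are ordered by binary digits, an idea known from interpolation [8]. Assume that $\operatorname{cap}(G)=1$, and fix $0<\delta<1$. Let $\zeta_0,\dots,\zeta_{M-1}$ be Fekete points of $G$. Their Lagrange polynomials are bounded by $1$ on $G$, so that
$$\prod_{i\ne l}|\zeta_l-\zeta_i|\ge1.$$
By the Bernstein–Walsh inequality and (7), these polynomials are bounded by $e$ within distance $cM^{-2}$ of $G$. Cauchy's estimate shows that the points are at least $c_0M^{-2}$ apart. It is also classical that $\prod_i|\zeta_i|^{1/M}\to1/\rho$. Put $r:=\delta c_0M^{-2}/8$, and fix $M$ so large that
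$$r\ge9e^{-\delta M}\qquad\text{and}\qquad\prod_i(|\zeta_i|+r)\le(e^\delta/\rho)^M.$$

For $k=\sum_ik_i2^i$ with $k_i\in\{0,1\}$, let $x_k:=2\sum_ik_i3^{-i-1}\in[0,1]$. If $2^u$ is the largest power of two dividing $k-k'$, then $|x_k-x_{k'}|\ge3^{-u-1}$. The exponent of $2$ in $q!$ is at most $q$. Hence $\prod_{i=1}^q|x_k-x_{k\pm i}|\ge9^{-q}$ for either sign, as long as the indices are nonnegative.

Since $G$ is connected, we can choose $\lambda_{kM+l}\in G$ at distance exactly $rx_k$ from $\zeta_l$, for $k\ge0$ and $0\le l<M$. Two nodes belonging to the same $\zeta_l$ are at least $r|x_k-x_{k'}|$ apart. Nodes belonging to $\zeta_l\ne\zeta_i$ are at least $e^{-\delta}|\zeta_l-\zeta_i|$ apart. Grouping the factors into periods of length $M$, we obtain
$$\prod_{i=1}^q|\lambda_j-\lambda_{j\pm i}|\ge c_Me^{-2\delta q},\qquad \prod_{i<j}|\lambda_i|\le C_M(e^\delta/\rho)^j. \tag{30}$$

Let $H$ be lower bidiagonal of order $n+1$, with diagonal $\lambda_0,\dots,\lambda_n$ and all subdiagonal entries equal to $h:=e^{-3\delta}$. Normalize the right and left eigenvectors for $\lambda_j$ to have $j$th entry $1$; they then form mutually inverse matrices. Their other nonzero entries, in the positions $j+q$ and $j-q$ respectively, are
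$$h^q\Big/\prod_{i=1}^q(\lambda_j-\lambda_{j\pm i}).$$
By (30), these are at most $c_M^{-1}e^{-\delta q}$ in modulus. Thus $\kappa_2(S)\le K_\delta$ for a constant $K_\delta$ that does not depend on $n$. Furthermore, $a_j=h^{-j}\prod_{i<j}|\lambda_i|$, so that $\vartheta_n\ge c\,(\rho e^{-4\delta})^n$ with $c$ independent of $n$.

Finally, we give the superdiagonal small nonzero entries. The eigenvalues of $H$ are simple, and their Jacobian with respect to the diagonal entries is the identity. By the implicit function theorem, we can adjust the diagonal so that the eigenvalues do not move. The quantities $\kappa_2(S)$ and $\vartheta_n$ change arbitrarily little. By (29), $\rho(G,2K_\delta,s)\ge\rho e^{-4\delta}$. Since $\delta$ is arbitrary, (c) follows. ■

We remark that (b) also gives a lower bound for $\kappa_2(S)$, because GMRES residuals are never larger than QMR residuals. Let $G$ not be a segment. Consider a sequence of systems with spectra in $G$ on which the relative GMRES residual at step $n\to\infty$ is at least $\rho^ne^{-o(n)}$. Such sequences exist with normal matrices. Then $\kappa_2(S)\to\infty$ for every choice of left starting vectors with $J_{\rm L}>n$, diagonalizable $H$, and uniformly bounded block lengths.

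## §6. A Sharpness Result for the TFQMR Algorithm

TFQMR is the case $m=2J_{\rm L}$ of §2 in which $\varphi_{2k}$ and $\varphi_{2k-1}$ are the normalized polynomials $\phi_k^2$ and $\phi_{k-1}\phi_k$, and $\varphi_m=\phi_{J_{\rm L}}^2$; see [9, §6]. If $\phi_{J_{\rm L}}$ has simple zeros, then all Jordan blocks of $H$ have order two, and $\varepsilon_n\le\varepsilon_n'(G)$ in Theorem 1.

Let $W_n'(G,K)$ be the supremum of $\|r_n^{\rm TFQMR}\|_2/\|r_0\|_2$ over all systems and starting vectors such that $\lambda(A)\subset G$, $2J_{\rm L}>n$, the zeros of $\phi_{J_{\rm L}}$ are simple, and $H$ is brought to Jordan form with $\kappa_2(S)\le K$.

**Theorem 12.** *Let $G$ be a line segment. Then, for all $n\ge n_0$ and $K\ge n^8$,*
$$W_n'(G,K)\asymp\sqrt{\min\{n,\log K\}}\ \min\{1,Kn\rho^n\}.$$
*The number $n_0$ and the constants depend only on $G$.*

**Proof:** The polynomial $T_n/n-T_{n-2}/(n-2)$ has derivative $2T_{n-1}$ with respect to $x$. At $\lambda=0$, its modulus is asymptotic to $|1-v^{-2}|\rho^{-n}/(2n)$. Thus $\varepsilon_n'(G)\le Cn\rho^n$ for large $n$, and Theorem 1 gives the upper bound.

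For the lower bound, let $m=2M$ be the even number in $\{n+1,n+2\}$. Let $\lambda_1,\dots,\lambda_M$ be the zeros of $T_M$, and put $L(p):=M^{-1}\sum_ip(\lambda_i)$. The Lanczos polynomials of $L$ are multiples of $T_0,\dots,T_M$. Their squares and products are
$$p_j:=T_{\lfloor j/2\rfloor}T_{\lceil j/2\rceil}=\tfrac12(T_j+T_{j\bmod2}),\qquad\text{with } |p_j(0)|\asymp\rho^{-j}.$$
For $j<m$, put $\varphi_j:=p_j/d_j$, where the $d_j$ come from Lemma 3 with $q=4$ and a number $Y\ge m^8$ to be chosen.

Apply Lemma 2 with a polynomial $\chi$ of degree $m$ that is divisible by $T_M$ and has simple zeros in $G$. For the resulting system, the Lanczos process needs no look-ahead. It stops at $J_{\rm L}=M$, where the left Lanczos vector vanishes. Up to unimodular factors, which affect neither $\psi_n$ nor $\kappa_2(S)$, the $\varphi_j$ are the TFQMR basis polynomials. The relative residual at step $n$ is arbitrarily close to $\sigma_n$.

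It remains to estimate $\kappa_2(S)$. The map
$$\Sigma p:=M^{-1/2}\big(p'(\lambda_i),\,p(\lambda_i)\big)_{i=1}^M$$
turns multiplication by $\lambda$ modulo $T_M^2$ into a Jordan matrix. We may therefore take $S=[\Sigma\varphi_0,\dots,\Sigma\varphi_{m-1}]$. Markov's inequality gives $\|\Sigma p_j\|_2\le C(j+1)^2$, so $\|S\|_2\le C$ by (10).

To bound $S^{-1}$, let $p=\sum_{j<m}c_jT_j$ satisfy $\|\Sigma p\|_2\le1$, and put $x=\cos\theta$. At the nodes $\theta_i=(2i-1)\pi/m$, we have
$$p=c_0+\sum_{j=1}^{M-1}(c_j-c_{m-j})\cos j\theta,$$
$$-\frac{dp}{d\theta}=Mc_M\sin M\theta+\sum_{j=1}^{M-1}\big(jc_j+(m-j)c_{m-j}\big)\sin j\theta.$$
By discrete orthogonality, all coefficients in these two expansions are bounded by $C$. The identity
$$mc_{m-j}=\big(jc_j+(m-j)c_{m-j}\big)-j(c_j-c_{m-j})$$
then shows that $|c_j|\le C(m-j)/m$ for all $j<m$.

Now write $p=\sum_jy_jp_j$. We have $y_j=2c_j$ for $j\ge2$, while $|y_0|$ and $|y_1|$ are at most $\sum_j|c_j|\le Cm$. In all cases, $|y_j|\le C(m-j)^2/m$. The coordinates of $p$ in the basis $\varphi_j$ are $d_jy_j$, and (10) gives
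$$\sum_jd_j|y_j|\le\frac{CY}m\sum_{j<m}(m-j)^{-2}.$$
Hence $\kappa_2(S)\le C_1Y/m$, with $C_1$ depending only on $G$. Choose $Y:=mK/C_1$. For large $n$ and $K\ge n^8$, we have $Y\ge m^8$ and $\log Y\asymp\log K$. Lemma 3 now gives the lower bound. ■

We remark that the derivative in the TFQMR bound (3) is therefore necessary, even for diagonalizable $A$ and even if the factor $\sqrt{n+1}$ is kept. For $K=n^8$, the worst-case residual has order $Kn\rho^n\sqrt{\log n}$, whereas the bound without the derivative would be $O(K\sqrt n\,\rho^n)$. We do not know whether Theorem 11(b) has an analogue for TFQMR. Its Hessenberg matrix need not be banded, so §4 does not apply.
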